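# An exact Poisson isoperimetric inequality with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove an isoperimetric inequality for arbitrary product measures that is exact, in the Poisson limit, at every probability level. It determines, up to closure, all possible distributions of integer-valued self-bounding functions and of configuration functions. It also yields an exact form of Talagrand's inequality for certifiable events, the scaling limits of real-valued self-bounding functions, and a sharp version of Margulis' threshold theorem.

## 1 Introduction

Boucheron, Lugosi and Massart [7] showed that a self-bounding function of independent variables obeys the Chernoff bounds of a Poisson variable with the same mean. The corresponding bounds for Lipschitz functions of Gaussian variables come from an exact theorem, the isoperimetric inequality of Borell [6] and Sudakov and Tsirelson [20], which identifies the possible laws of such functions. For product measures, the available results are mainly of three kinds:

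(1) exponential bounds, obtained from Talagrand's convex distance [22] or by the entropy method, see [7], [8], Bousquet [9], Maurer [18], and McDiarmid and Reed [19];

(2) lower bounds on the boundary of a set in terms of pivotal coordinates, see Margulis [17], Talagrand [21], Bobkov and Götze [5], and Tillich and Zémor [23]. On the uniform cube, Kahn and Park [13] and Durcik, Ivanisvili, Roos and Xie [10] have versions with equality for subcubes;

(3) exact theorems for counting measure, such as those of Harper [12], Kruskal [15] and Katona [14].

Results of the first kind are sharp at best on the exponential scale, and those of the second kind are not exact for general threshold events. The third kind depends on the particular measure.

Here we find the exact theorem behind the inequality of [7] for integer-valued functions, with no restriction on the dimension or on the laws of the coordinates. Section 2 states it, together with the isoperimetric inequality from which it follows. In Section 3 we show that it is the only constraint on the law of a configuration function, and we determine the smallest Hamming neighborhoods of certifiable events. Section 4 treats real-valued functions such as the VC entropy, for which we obtain the exact answer only as the mean tends to infinity. Section 5 concerns thresholds for networks and codes.

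## 2 An isoperimetric inequality for product measures

Let $X=(X_1,\dots,X_n)$ have independent coordinates with values in a measurable space $\mathcal X$. A measurable function $Z\ge0$ of $X$ is *self-bounding* if there are measurable functions $Z_i$ of $(X_j)_{j\ne i}$ such that, at every point,

$$0\le Z-Z_i\le 1\quad(1\le i\le n),\qquad \sum_{i=1}^n (Z-Z_i)\le Z. \tag{1}$$

Write $N_\lambda$ for a Poisson variable with mean $\lambda$, and

$$\pi_k(\lambda)=\mathbb P[N_\lambda=k],\qquad G_k(\lambda)=\mathbb P[N_\lambda\ge k].$$

For $k\ge1$ we have $G_k'=\pi_{k-1}$. With the conventions $G_k(\infty)=1$ and $\pi_k(\infty)=0$, the function $G_k$ is an increasing bijection from $[0,\infty]$ to $[0,1]$. Our main result is the following.

**Theorem 1** *Let $Z$ be self-bounding and integer-valued, and define $\lambda_k\in[0,\infty]$ by $\mathbb P[Z\ge k]=G_k(\lambda_k)$. Then*

$$\lambda_1\ge\lambda_2\ge\lambda_3\ge\cdots. \tag{2}$$

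*Conversely, every distribution on the nonnegative integers whose tails satisfy (2) is a limit in total variation of laws of integer-valued self-bounding functions. These may be taken to be configuration functions of i.i.d. variables.*

The converse is proved in Section 3. The direct part comes from an isoperimetric inequality, a functional version of which is proved in the Appendix.

**Theorem 2** *Let $A\subset\mathcal X^n$ be measurable. For each $i$, let $A_i\subset A$ be a measurable set whose indicator does not depend on $x_i$, and put $h(x)=\#\{i:x\in A\setminus A_i\}$. If $k\ge1$ is an integer and $\mathbb P[X\in A]=G_k(\lambda)$, then*

$$\mathbb E\Big[\max\big(k,h(X)\big)\,\mathbf 1_{\{h(X)\ge1\}}\Big]\ \ge\ k\,\pi_k(\lambda). \tag{3}$$

For countable $\mathcal X$ we may take the $A_i$ as large as possible. Then $h$ is the function $h_A$ that counts, for $x\in A$, the *pivotal* coordinates, those through which one can leave $A$. The set $\{h_A\ge1\}$ is the inner vertex boundary of $A$. Thus, if $h_A\le k$, this boundary has probability at least $\pi_k(\lambda)$.

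**Proof of (2).** Replacing $Z_i$ by $\lceil Z_i\rceil$ preserves (1), so we may assume that the $Z_i$ are integers. Take $A=\{Z\ge k\}$ and $A_i=\{Z_i\ge k\}$. At a point where $h\ge1$ we have $Z=k$ and $h=\sum_i(Z-Z_i)\le k$. Hence (3) gives

$$\mathbb P[Z=k]\ge\pi_k(\lambda_k). \tag{4}$$

Subtracting this from $\mathbb P[Z\ge k]=G_k(\lambda_k)$ gives $\mathbb P[Z\ge k+1]\le G_{k+1}(\lambda_k)$, that is, $\lambda_{k+1}\le\lambda_k$. $\square$

**Remarks.** 1. Let the $X_i$ be Bernoulli variables with parameter $\lambda/n$, and let $A=\{\sum_i x_i\ge k\}$. Then $h_A$ equals $k$ on $\{\sum_i x_i=k\}$ and vanishes elsewhere. So (3) becomes an equality as $n\to\infty$, for every $k$ and every $\lambda$. The case $k=1$ is the known inequality $\mathbb E h\ge b\log(1/b)$, $b=\mathbb P[X\notin A]$, a consequence of the tensorization of entropy.

2. By (2), if the tail of $Z$ agrees with that of $N_\lambda$ at one point, then both tails of $Z$, measured from that point, are at most those of $N_\lambda$. For instance, let the integer $m\ge1$ be a median of $Z$. Since $j$ is a median of $N_j$, we have $\lambda_{m+1}\le m+1$ and $\lambda_m\ge m-1$. Therefore, for integers $j$,

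$$\mathbb P[Z\ge j]\le\mathbb P[N_{m+1}\ge j]\quad(j>m),\qquad \mathbb P[Z\le j]\le\mathbb P[N_{m-1}\le j]\quad(j<m). \tag{5}$$

At distance $u\sqrt m$ from $m$, these bounds tend to $1-\Phi(u)$ as $m\to\infty$, where $\Phi$ is the normal distribution function. Talagrand's bounds for configuration functions [22] tend to $2e^{-u^2/4}$.

3. Let $\mu=\mathbb EZ$. By (2), the numbers $\Delta_k=\mathbb P[Z\ge k]-G_k(\mu)$ are first nonnegative and then nonpositive, and their sum is zero. For every real $s$ the sequence $e^{sk}-e^{s(k-1)}$ is nondecreasing, so

$$\mathbb Ee^{sZ}-\mathbb Ee^{sN_\mu}=\sum_{k\ge1}\Delta_k\big(e^{sk}-e^{s(k-1)}\big)\le0 .$$

This recovers the inequality of [7] for integer-valued $Z$. The optimal tail bounds in terms of $\mu$ follow as well. Summing (2) in the form of tail probabilities gives

$$\mathbb E\min(N_{\lambda_k},k)\le\mu\le\mathbb E\max(N_{\lambda_k},k-1).$$

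The left inequality bounds $\mathbb P[Z\ge k]$ when $\mu<k$, and the right one bounds $\mathbb P[Z<k]$ when $\mu>k-1$. Neither can be improved, since the laws of $\min(N_\lambda,k)$ and $\max(N_\lambda,k-1)$ satisfy (2).

4. Integrality is needed in (2). If $Z$ is $2/3$ times a binomial $(3,p)$ variable, then $\lambda_1\sim3p^2$ and $\lambda_2\sim\sqrt2\,p^{3/2}$ as $p\to0$.

5. Comparisons of binomial and Poisson tails go back to Anderson and Samuels [2]. A monotonicity of the form (2) was conjectured by Gladkov [11, Conjecture 10.2] for the number of disjoint open paths between two vertices in percolation. That variable is not self-bounding, and Theorem 1 does not cover it.

## 3 Configuration functions

**Definition 1** *A property of finite sequences is* hereditary *if it holds for the empty sequence and passes to subsequences. Its* configuration function *assigns to $(x_1,\dots,x_n)$ the largest length of a subsequence having the property.*

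All such functions are assumed measurable. They are self-bounding [7]: compute $Z_i$ after deleting the $i$th term, and note that $Z_i<Z$ only if $i$ belongs to every longest subsequence having the property. They also realize every law allowed by (2).

**Proof of the converse in Theorem 1.** Let $(\lambda_k)$ be nonincreasing. Call a real sequence of length $j\ge1$ *good* if all its terms are at most $\lambda_j$, and call the empty sequence good. By monotonicity this property is hereditary. Its configuration function $Z$ is at least $k$ exactly when at least $k$ terms are at most $\lambda_k$.

Let $X_1,\dots,X_n$ be independent and uniform on $[0,n]$. The number of terms not exceeding $\lambda_k$ is binomial with parameters $n$ and $\min(1,\lambda_k/n)$. Hence $\mathbb P[Z\ge k]\to G_k(\lambda_k)$ for each $k$. On the integers, this implies convergence in total variation. $\square$

Inequalities (2), (4) and (5) apply to the three examples of [7].

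1. **Increasing subsequences.** They hold for the length of the longest increasing subsequence of any independent real variables. Note that (4) bounds the probability of each single value from below.

2. **Independent sets in random graphs.** They hold for the independence number $\alpha(G)$ of any random graph with independent edges. Here $X_i$ records the edges from $i$ to earlier vertices, and $Z_i=\alpha(G-i)$.

3. **VC dimension.** They hold for the VC dimension $Z$ of an arbitrary class of sets on a random sample. Let $m\ge 1$ be an integer median and $\delta<1/2$. By (5), with probability at least $1-\delta$,
$$m\le 1+\sup\{\lambda:\mathbb P[N_\lambda\le z]>\delta\},$$
where $z$ is the observed value of $Z$. So the classical exact confidence limit for a Poisson mean, increased by one, is valid for the median VC dimension.

Call $A\subset\mathcal X^n$ *$k$-certifiable* if for every $y\in A$ there is a set of at most $k$ indices such that all points agreeing with $y$ on these indices lie in $A$. Let $d(x,A)$ be the Hamming distance from $x$ to $A$. The next result is a dimension-free counterpart of Harper's theorem. We take $\mathcal X$ countable to avoid questions of measurability.

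**Theorem 3** *If $A$ is nonempty and $k$-certifiable, and $\mathbb P[X\in A]=G_k(\lambda)$, then*

$$\mathbb P[d(X,A)\le t]\ge G_{k-t}(\lambda),\qquad t=0,1,\dots,k-1 .$$

*The events of Remark 1 in Section 2 give equality in the limit, simultaneously for all $t$.*

**Proof.** Put $Z(x)=k-d(x,A)\ge0$, and let $Z_i$ be the minimum of $Z$ over the $i$th coordinate. Then $Z-Z_i\in\{0,1\}$.

Let $y\in A$ be nearest to $x$, and let $C$ be a certificate for $y$. The points $x$ and $y$ agree outside $C$, since otherwise there would be a nearer point of $A$. Changing $x_i$ can increase the distance to $A$ only if $i\in C$ and $x_i=y_i$. There are at most $k-d(x,A)$ such indices, so $Z$ is self-bounding. Its parameter $\lambda_k$ equals $\lambda$, and (2) gives $\lambda_{k-t}\ge\lambda$. $\square$

**Remarks.** 1. Suppose that a real function $F$ changes by at most one when one coordinate changes, and that $\{F\ge b\}$ is $k$-certifiable and has probability $G_k(\lambda)>0$. Then

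$$\mathbb P[F<b-t]\le\mathbb P[N_\lambda<k-t],\qquad t=0,1,\dots,k .$$

This is the exact form of Talagrand's inequality $\mathbb P[F<b-t]\,\mathbb P[F\ge b]\le e^{-t^2/(4k)}$, see [1, Section 7.7].

2. Let $\mathcal F$ be a nonempty finite family of $k$-sets, $k\ge2$, and let $\partial\mathcal F$ be its shadow. Choose a random set by including elements independently, with arbitrary probabilities. If it contains a member of $\mathcal F$ with probability $G_k(\lambda)$, then it contains a member of $\partial\mathcal F$ with probability at least $G_{k-1}(\lambda)$. Letting a common inclusion probability tend to zero gives

$$|\partial\mathcal F|\ge\frac{(k!\,|\mathcal F|)^{(k-1)/k}}{(k-1)!},$$

the asymptotic form of the Kruskal–Katona theorem.

## 4 Combinatorial entropies

It is shown in [7] that the VC entropy, the binary logarithm of the number of increasing subsequences, and suprema of sums of $[0,1]$-valued variables are self-bounding. They are usually not integers. For such functions we can identify all scaling limits. Let $\xi$ be a standard normal variable.

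**Theorem 4** *Let $Z^{(1)},Z^{(2)},\dots$ be real-valued self-bounding functions, possibly on different product spaces, with means $\mu_m\to\infty$. The sequence $(Z^{(m)}-\mu_m)/\sqrt{\mu_m}$ is tight. Each of its limit laws is the law of $T(\xi)$, where $T$ is nondecreasing and $1$-Lipschitz and $\mathbb ET(\xi)=0$. Conversely, every law of this form arises in this way.*

**Proof.** By the Efron–Stein inequality and (1), a self-bounding function has variance at most its mean. This gives tightness and shows that every limit $Y$ is centered.

Define $W_k$ on $[0,1]$ by $W_k(G_k(\lambda))=k\pi_k(\lambda)$. Differentiating gives

$$W_k(a)=\int_0^a\big(k-G_k^{-1}(v)\big)\,dv .$$

Since $G_k$ is the distribution function of a sum of $k$ standard exponentials, the central limit theorem gives $(G_k^{-1}-k)/\sqrt k\to\Phi^{-1}$ in $L^1(0,1)$. Hence $W_k/\sqrt k$ converges uniformly to $U=\Phi'\circ\Phi^{-1}$.

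Let $\psi:\mathbb R\to[0,1]$ be nondecreasing, with continuous and compactly supported derivative. Dropping the index $m$, we apply Theorem 6 of the Appendix with $k=\lceil\mu\rceil$ and

$$f=\psi\Big(\frac{Z-\mu}{\sqrt\mu}\Big),\qquad f_i=\psi\Big(\frac{Z_i-\mu}{\sqrt\mu}\Big).$$

By (1), the differences $D_i=f-f_i$ satisfy

$$\max\Big(k\max_iD_i,\ \sum_iD_i\Big)\le\frac{\max(k,Z)}{\sqrt\mu}\Big(\psi'\Big(\frac{Z-\mu}{\sqrt\mu}\Big)+\omega\Big),$$

where $\omega\to0$ is the modulus of continuity of $\psi'$ at $\mu^{-1/2}$. Also $\max(k,Z)/\sqrt{k\mu}\to1$ in $L^1$. Dividing (7) by $\sqrt k$ and passing to the limit, we get

$$U\big(\mathbb E\psi(Y)\big)\le\mathbb E\,U(\psi(Y))+\mathbb E\psi'(Y). \tag{6}$$

Let $F$ be the distribution function of $Y$. Choose $\psi$ rising from $0$ to $1$ on $[t,t+\varepsilon]$, with $\psi'\le(1+\varepsilon)/\varepsilon$, and let $\varepsilon\to0$. As $U(a)=U(1-a)$, (6) gives $U(F(t))\le F'(t)$ wherever $F$ is differentiable.

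Thus the nondecreasing function $u=\Phi^{-1}\circ F$ has derivative at least one almost everywhere on $\{0<F<1\}$. Consequently $u(t')-u(t)\ge t'-t$ for $t<t'$ in this interval. It follows that $T(y)=\inf\{t:F(t)\ge\Phi(y)\}$ is $1$-Lipschitz, and $T(\xi)$ has the law of $Y$.

For the converse, put $u(t)=\Phi^{-1}(\mathbb P[T(\xi)\le t])\in[-\infty,\infty]$. Then $u(t)-t$ is nondecreasing and $u(0)>-\infty$. For each $m$, the sequence

$$\lambda_k=\max\Big(0,\ k-\sqrt m\;u\Big(\frac{k-m}{\sqrt m}\Big)\Big)$$

is nonincreasing and eventually finite, so the numbers $G_k(\lambda_k)$ are the tails of a probability law. Let $Z^{(m)}$ be a configuration function within total variation distance $1/m$ of this law.

Since $G_k(\lambda)=\Phi((\lambda-k)/\sqrt k)+o(1)$ uniformly in $\lambda$ as $k\to\infty$, the variables $(Z^{(m)}-m)/\sqrt m$ converge in law to $T(\xi)$. The variance bound and Chebyshev's inequality give $\mu_m=m+O(\sqrt m)$. The variables are therefore bounded in $L^2$, and so $\mu_m=m+o(\sqrt m)$. $\square$

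For example, let $Z$ be the VC entropy of any class under any distribution, with mean $\mu$ and median $M$. For fixed $u>0$, each of $\mathbb P[Z\ge M+u\sqrt\mu]$ and $\mathbb P[Z\le M-u\sqrt\mu]$ is at most $1-\Phi(u)+o(1)$ as $\mu\to\infty$, uniformly over classes and distributions.

## 5 Networks and codes

So far we have used (3) when there are few pivotal coordinates. It is equally useful when there are many. Let $A\subset\{0,1\}^n$ be increasing, and neither empty nor the whole cube. Let $a(p)$ be its probability under independent Bernoulli$(p)$ coordinates.

**Theorem 5** *Suppose that $h_A(x)\ge k$ whenever $h_A(x)\ge1$. If $0<\theta<1$ and $a(\theta)=G_k(\lambda)$, then*

$$a(p)\le G_k(\lambda p/\theta)\quad\text{for }p\le\theta,\qquad a(p)\ge G_k(\lambda p/\theta)\quad\text{for }p\ge\theta .$$

**Proof.** For $0<p<1$ write $a(p)=G_k(\Lambda(p))$. By the Margulis–Russo formula and (3),

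$$p\,\pi_{k-1}(\Lambda)\,\Lambda'=p\,a'(p)=\mathbb Eh_A\ge k\pi_k(\Lambda)=\Lambda\,\pi_{k-1}(\Lambda).$$

Hence $\Lambda(p)/p$ is nondecreasing. $\square$

The hypothesis holds when $A$ consists of the edge sets whose removal disconnects a $k$-edge-connected graph, which is the setting of Margulis [17]. Indeed, the pivotal edges, if there are any, form a cut.

It also holds when $A$ consists of the erasure patterns containing the support of a nonzero word of a linear code with minimum distance $k$. Here the pivotal coordinates, if there are any, form the support of a codeword.

In both cases the transition is at least as sharp as that of a gamma distribution of shape $k$. This sharpens the bounds of [21] and [23] when the threshold is small. For a Reed–Solomon code of distance $k$ we have $A=\{\sum_ix_i\ge k\}$, and Theorem 5 becomes an equality as the length tends to infinity with $\theta$ and $p$ of order $1/n$.

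## Appendix: Proof of Theorem 2

Recall that $W_k$ is the continuous nonnegative function on $[0,1]$ given by $W_k(G_k(\lambda))=k\pi_k(\lambda)$. It vanishes at $0$ and $1$, so Theorem 2 is the case $f=\mathbf 1_A$, $f_i=\mathbf 1_{A_i}$ of the following result.

**Theorem 6** *Let $f,f_1,\dots,f_n$ be measurable functions of $X$ with $0\le f_i\le f\le1$, where $f_i$ does not depend on $X_i$. Put $D_i=f-f_i$. For every integer $k\ge1$,*

$$W_k(\mathbb Ef)\le\mathbb E\,W_k(f)+\mathbb E\max\Big(k\max_iD_i,\ \sum_iD_i\Big). \tag{7}$$

The proof is an induction over the coordinates with an auxiliary function, in the tradition of Talagrand [21] and Bobkov [4]; see also Barthe and Maurey [3]. The new ingredient is the auxiliary function, which acquires one parameter for each coordinate revealed. We control it through the classical fact that the operators $1+t\,d/ds$ preserve real zeros. Marcus, Spielman and Srivastava [16] track zeros under similar operators for a different purpose.

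Fix $k$. For all real $s$, put

$$g(s)=\frac{e^{-s}s^{k-1}}{(k-1)!},\qquad G(s)=\int_0^sg,\qquad H(s)=\int_0^sG=(s-k)G(s)+s\,g(s).$$

For a finite list $\gamma=(\gamma_1,\dots,\gamma_m)$ of nonnegative numbers, write $|\gamma|=\sum_j\gamma_j$ and

$$H_\gamma=\prod_{j=1}^m\Big(1+\gamma_j\frac{d}{ds}\Big)H,\qquad G_\gamma=H_\gamma',\qquad g_\gamma=G_\gamma' .$$

We denote by $(\gamma,t)$ the list obtained by appending $t$.

If $s\ge0$ and all $\gamma_j\le1$, then $G_\gamma(s)$ is the probability that $N_s$ plus independent Bernoulli$(\gamma_j)$ variables is at least $k$. We shall match the successive conditional expectations of $f$ with such expressions. This requires allowing $s<0$ and $\gamma_j>1$, and the first two lemmas make that possible.

We have $g_\gamma(s)=e^{-s}Q_\gamma(s)$, where the polynomials $Q_\gamma$ satisfy

$$Q_{\gamma,t}=(1-t)Q_\gamma+tQ_\gamma' .$$

For a nonzero polynomial $Q$, let $\nu_Q(s)$ be the number of its zeros in $(-\infty,s)$, counted with multiplicity.

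**Lemma 1** *Let $Q\neq0$ be a real polynomial with only real zeros, let $t>0$, and suppose that $\widetilde Q=(1-t)Q+tQ'\ne0$. Then $\widetilde Q$ has only real zeros. Whenever $Q(s)\widetilde Q(s)\neq0$,*

$$\nu_{\widetilde Q}(s)=\nu_Q(s)-\mathbf 1_{\{t\ge1\}}+\mathbf 1_{\{\widetilde Q(s)/Q(s)<0\}}. \tag{8}$$

**Proof.** This is clear for constant $Q$. Otherwise, let $\rho_j$ be the zeros of $Q$, repeated according to multiplicity, and consider

$$R(s)=\frac{\widetilde Q(s)}{Q(s)}=1-t+t\sum_j\frac1{s-\rho_j}. \tag{9}$$

This function is strictly decreasing on each component of $\{Q\ne0\}$. It tends to $+\infty$ just to the right of each $\rho_j$, to $-\infty$ just to the left, and to $1-t$ at $\pm\infty$. So it has one zero in each bounded component, one in the leftmost component exactly when $t<1$, and one in the rightmost exactly when $t>1$.

A zero of $Q$ of multiplicity $d$ is a zero of $\widetilde Q$ of multiplicity $d-1$. Altogether this accounts for $\deg Q-\mathbf 1_{\{t=1\}}=\deg\widetilde Q$ zeros.

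Counting those to the left of $s$ gives (8) when $\nu_Q(s)>0$. When $\nu_Q(s)=0$, the count is $\mathbf 1_{\{t<1,\,R(s)<0\}}$. This again agrees with (8), since in that case $t\ge1$ forces $R(s)<0$. $\square$

Let $r(\gamma)=\#\{j:\gamma_j\ge1\}$, and call $\gamma$ *admissible* if $r(\gamma)\le k-1$. For admissible $\gamma$, the polynomial $Q_\gamma$ has degree $k-1-\#\{j:\gamma_j=1\}\ge0$, and by Lemma 1 it has only real zeros. Define

$$I_\gamma=\big\{s:\ Q_\gamma(s)\ne0,\ \ \nu_{Q_\gamma}(s)=k-1-r(\gamma)\big\}.$$

This set is either empty or a component of $\{Q_\gamma\ne0\}$. Like $H_\gamma$, it does not depend on the order of the entries of $\gamma$, and it is unaffected by zero entries.

**Lemma 2** *Let $\gamma$ be admissible and $t\ge0$.*

(a) *$I_\gamma$ is a nonempty open interval $(\alpha,\beta)$, $g_\gamma>0$ on $I_\gamma$, and $G_\gamma(I_\gamma)\supset(0,1)$.*

(b) *If $s\in I_\gamma$ and $G_{\gamma,t}(s)<1$, then $(\gamma,t)$ is admissible and $s\in I_{\gamma,t}$.*

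(c) *If $(\gamma,t)$ is admissible, then $I_{\gamma,t}=(\tilde\alpha,\tilde\beta)$ with $\tilde\alpha\le\alpha<\tilde\beta\le\beta$, and $G_{\gamma,t}\ge1$ on $[\tilde\beta,\beta)$.*

**Proof.** Part (a) holds for the empty list, since $I_\emptyset=(0,\infty)$ for $k\ge2$ and $I_\emptyset=\mathbb R$ for $k=1$. We assume (a) for $\gamma$ and deduce (b), (c), and (a) for $(\gamma,t)$ if that list is admissible. We may suppose $t>0$.

The ratio $R=g_{\gamma,t}/g_\gamma$ is given by (9) with $Q=Q_\gamma$, so it is nonincreasing on $I_\gamma$. There are two cases.

- If $r(\gamma)<k-1$, then $\alpha$ is finite and $R(\alpha+)=+\infty$.
- If $r(\gamma)=k-1$, then $\alpha=-\infty$ and $R(\alpha+)=1-t$.

Thus $R(\alpha+)>0$ if and only if $(\gamma,t)$ is admissible.

Suppose that $s\in I_\gamma$ and $R(s)\le0$. Then $G_{\gamma,t}$ is nonincreasing on $[s,\beta)$. Since $G_{\gamma,t}=G_\gamma+tg_\gamma\ge G_\gamma$ on $I_\gamma$, we get

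$$G_{\gamma,t}(s)\ge\lim_{v\uparrow\beta}G_\gamma(v)\ge1. \tag{10}$$

So the hypothesis of (b) forces $R(s)>0$, and hence admissibility.

Now let $(\gamma,t)$ be admissible, and write $\{s\in I_\gamma:R(s)>0\}=(\alpha,\tilde\beta)$. By (8), this nonempty interval is contained in $I_{\gamma,t}$. This proves (b), and shows that $g_{\gamma,t}>0$ on $I_{\gamma,t}$.

If $\tilde\beta<\beta$, then $g_{\gamma,t}(\tilde\beta)=0$. If $\tilde\beta=\beta$, then $\beta=+\infty$, because $R(\beta-)=-\infty$ for finite $\beta$. In both cases $\tilde\beta$ is the right endpoint of $I_{\gamma,t}$. Together with (10), this proves (c).

It remains to check the range of $G_{\gamma,t}$ on $I_{\gamma,t}$. Its supremum is at least one: use (10) at $\tilde\beta$ if $\tilde\beta<\beta$, and $G_{\gamma,t}\ge G_\gamma$ otherwise. Its infimum is at most zero. Indeed, if $\alpha$ is finite, then $g_\gamma(\alpha)=0$, so $G_{\gamma,t}(\alpha)=G_\gamma(\alpha)\le0$. If $\alpha=-\infty$, then $e^{-s}Q_{\gamma,t}(s)$ is positive and not integrable near $-\infty$, so $G_{\gamma,t}(s)\to-\infty$ there. $\square$

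We can now define the auxiliary function. For admissible $\gamma$ and $0<a<1$, put

$$L_\gamma(s,a)=H_\gamma(s)+(k-s-|\gamma|)\,a,\qquad J_\gamma(a)=\min_{s\in I_\gamma}L_\gamma(s,a).$$

Since $\partial_sL_\gamma=G_\gamma-a$, Lemma 2(a) shows that the minimum is attained at the unique $s\in I_\gamma$ with $G_\gamma(s)=a$. In particular $J_\emptyset=W_k$. Directly from the definition,

$$L_{\gamma,t}(s,a)=L_\gamma(s,a)+t\,\big(G_\gamma(s)-a\big). \tag{11}$$

**Lemma 3** *Let $\gamma=(\gamma_1,\dots,\gamma_n)$ be admissible, $0<a<1$, and $d_1,\dots,d_n\in[0,a]$. With $d_*=\max_id_i$,*

$$J_\gamma(a)+\sum_i\gamma_id_i\le W_k(a)+\max\Big(kd_*,\ \sum_id_i\Big).$$

**Proof.** We first observe that, for any admissible list $(\eta,t)$,

$$J_{\eta,t}(a)\le L_{\eta,t}(s,a)\quad\text{for every } s \text{ in the closure of } I_\eta. \tag{12}$$

Use the notation of Lemma 2(c), applied to $\eta$. On $(\alpha,\tilde\beta)$ the inequality holds by definition. On $[\tilde\beta,\beta)$ it holds by continuity at $\tilde\beta$ and because $\partial_sL_{\eta,t}=G_{\eta,t}-a>0$ there. It extends to finite endpoints by continuity.

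Choose $s\in I_\eta$ with $G_\eta(s)=a$. Then (11) and (12) give $J_{\eta,t}(a)\le J_\eta(a)$. Since the order of the entries is irrelevant, *deleting any entries from an admissible list can only increase $J$.* In particular $J_\gamma(a)\le W_k(a)$.

Appending zeros to $\gamma$ and to $(d_i)$, we may assume $n\ge k$. Let $(\eta,t)$ consist of the $k$ largest entries of $\gamma$, and let $\tau$ be their sum.

The function $G$ vanishes to order $k$ at zero. Hence $G_{\eta'}(0)=0$ for every initial segment $\eta'$ of $\eta$, as these have at most $k-1$ entries. Repeated use of Lemma 2(b) shows that every sufficiently small $s>0$ lies in $I_\eta$, so (12) applies at $s=0$. As $H$ vanishes to order $k+1$ at zero, $H_{\eta,t}(0)=0$, and we obtain

$$J_\gamma(a)\le J_{\eta,t}(a)\le(k-\tau)\,a .$$

Averaging this bound and $J_\gamma(a)\le W_k(a)$ with weights $d_*/a$ and $1-d_*/a$ gives

$$J_\gamma(a)\le(k-\tau)\,d_*+W_k(a). \tag{13}$$

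Finally, let $c$ be the $k$th largest entry of $\gamma$. Admissibility means that $c<1$. Therefore

$$\sum_i\gamma_id_i\le d_*\sum_i(\gamma_i-c)_++c\sum_id_i=\tau d_*+c\Big(\sum_id_i-kd_*\Big)\le\tau d_*+\Big(\sum_id_i-kd_*\Big)_+ .$$

Adding this to (13) proves the lemma. $\square$

**Proof of Theorem 6.** We may replace $f$ and $f_i$ by $\varepsilon+(1-2\varepsilon)f$ and $\varepsilon+(1-2\varepsilon)f_i$, and let $\varepsilon\to0$ at the end. So assume that all these functions take values in $[\varepsilon,1-\varepsilon]$. Put

$$B=W_k(f)+\max\Big(k\max_jD_j,\ \sum_jD_j\Big).$$

Let $\mathbb E_i$ denote integration over $X_{i+1},\dots,X_n$, with the first $i$ coordinates fixed at $x_1,\dots,x_i$. We claim that, for all $x_1,\dots,x_i$ and every admissible $\gamma=(\gamma_1,\dots,\gamma_i)$,

$$J_\gamma(\mathbb E_if)+\sum_{j\le i}\gamma_j\,\mathbb E_iD_j\le\mathbb E_iB. \tag{14}$$

For $i=n$ this is Lemma 3, and for $i=0$ it is (7). We pass from $i$ to $i-1$.

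Fix $x_1,\dots,x_{i-1}$ and an admissible $\gamma$ of length $i-1$. The number $a=\mathbb E_if_i\in(0,1)$ does not depend on $x_i$. Choose $s\in I_\gamma$ with $G_\gamma(s)=a$. For each $x_i$, put

$$b=\mathbb E_if\in[a,1),\qquad t=\frac{b-a}{g_\gamma(s)}\ge0 .$$

Then $G_{\gamma,t}(s)=b<1$. By Lemma 2(b), $(\gamma,t)$ is admissible and $s\in I_{\gamma,t}$. Hence $s$ is the minimizer in the definition of $J_{\gamma,t}(b)$. By (11),

$$J_{\gamma,t}(b)=L_\gamma(s,b)-t(b-a)=L_\gamma(s,b)-t\,\mathbb E_iD_i .$$

When this is inserted in (14) for the list $(\gamma,t)$, the terms containing $t$ cancel, leaving

$$L_\gamma(s,\mathbb E_if)+\sum_{j<i}\gamma_j\,\mathbb E_iD_j\le\mathbb E_iB .$$

Neither $s$ nor $\gamma$ depends on $x_i$, and $L_\gamma(s,\cdot)$ is affine. Integrating over $x_i$ therefore gives

$$L_\gamma(s,\mathbb E_{i-1}f)+\sum_{j<i}\gamma_j\,\mathbb E_{i-1}D_j\le\mathbb E_{i-1}B .$$

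Since $s\in I_\gamma$, the first term is at least $J_\gamma(\mathbb E_{i-1}f)$. This is (14) for $i-1$. $\square$
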